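# Estimation of Stationary Bandlimited Signals Without Dither: a "Crossing Staircase" Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandlimited signal is sampled at $N$ times the Nyquist rate in independent Gaussian noise of known variance $\sigma^2\le 1$, and every sample passes through the same finite quantizer. Kumar and Prabhakaran obtained a mean-squared error of $O(1/N)$ from one-bit samples of bounded signals, provided that weak noise is strengthened by a dither. The cost of omitting the dither is studied in this work.

Let the signal be a path of a stationary ergodic bandlimited process of finite power, with a marginal density that is bounded near the thresholds. Let $d>0$ be its mean number of threshold crossings per Nyquist interval. Suppose that $1/d$ is not an integer, and put $k=\lceil 1/d\rceil$. Almost surely, the minimax mean-squared error at a given instant, over a small sup-norm neighborhood of the path, is of order
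$$\min\{1,\ \sigma^{3-2k}/N+1/N^2\}.$$
The constants depend on the path but not on $N$ or $\sigma$. A single estimator attains this order without knowing $d$. For Gaussian signals whose spectral density is smooth and positive inside the band, the same order describes the optimal squared error with probability arbitrarily close to one, even if the spectrum is known.

**Keywords:** bandlimited signals, quantization, dither, level crossings, lower bounds

## I. Introduction

Consider an array of identical sensors that sample a bandlimited signal in independent Gaussian noise of variance $\sigma^2$. With oversampling ratio $N$ and no quantization, averaging gives a mean-squared error of $O(\sigma^2/N)$. Kumar and Prabhakaran [1] showed that one bit per sample still gives $O(1/N)$ for bounded signals, and they called this *precision indifference*. Their argument needs noise that is strong relative to the signal. Weaker noise is topped up with a Gaussian dither, and estimation without this dither is left in [1] for future work.

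It is shown here how far that improvement can go. Without dither, the dependence on $\sigma$ is a power law whose exponent can be any of $1,-1,-3,-5,\ldots$ The exponent is selected by the rate at which the signal crosses the quantizer thresholds.

The following heuristic explains why. In weak noise, a sample is informative only if it is taken within a time of order $\sigma$ of a crossing. About $N\sigma$ samples fall in such a window. They determine the $j$-th derivative of the signal with variance about $\sigma^{1-2j}/N$. The signal has one degree of freedom per Nyquist interval. With $d$ crossings per interval, each crossing must therefore supply $k=\lceil 1/d\rceil$ numbers. The least accurate of these is the derivative of order $k-1$.

*Crossing staircase principle:* Consider a stationary ergodic bandlimited signal of finite power, with a marginal density bounded near the thresholds. Suppose that $d>0$ and that $1/d$ is not an integer. Near almost every path, the optimal pointwise mean-squared error is of order $\min\{1,\sigma^{3-2k}/N+1/N^2\}$, uniformly over $N\ge1$ and $0<\sigma\le1$.

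For example, take a unit-variance Gaussian signal with flat spectrum and a three-level quantizer. For large $N$, the optimal squared error is typically of order $\sigma/N$ with thresholds $\pm0.5$. With thresholds $\pm0.6$, it is typically of order $1/(\sigma N)$.

*Prior art:* Recovery from the signs of noisy samples goes back to Masry [2], and the rate $O(1/N)$ for bandlimited signals is due to [1]. In the noiseless schemes of [3], [4], a deterministic dither forces crossings at more than the Nyquist rate.

The first two steps of the staircase have finite-dimensional counterparts. For a carrier phase, the one-bit Fisher information grows like the square root of the signal-to-noise ratio [5]. For probit regression with $n$ samples, Kuchelmeister and van de Geer [6] obtain a squared error $\sigma/n$ for the direction of the parameter and a relative squared error $1/(\sigma n)$ for its length, up to dimensional and logarithmic factors. For logistic noise, see also [7], [8]. The steps $k\ge3$, and the selection of the step by the crossing rate, appear to be new.

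Density theorems for sampling with derivatives or bunched points are given in [9], [10]. They require bounded gaps, which random crossings need not have. The theorems of Beurling and Malliavin [11] and of Mitkovski and Poltoratski [12] are used instead.

*Notation:* Write $\langle z\rangle=1+|z|$. The standard Gaussian distribution function is $\Phi$. The space of $L^2(\mathbb R)$ functions with spectrum in $[-a,a]$ is $PW_a$. The positive constants $c$ and $C$ may change from line to line. They never depend on $N$ or $\sigma$.

*Organization:* Sec. II describes the model, and Sec. III collects the tools. The estimator and the lower bounds appear in Sec. IV-A and Sec. IV-B, and they are combined in Theorem IV.1. Sec. V concludes. The longer proofs are in the Appendix.

## II. Problem formulation

Let $\mathcal B$ consist of the entire functions of exponential type at most $\pi$ that are real on $\mathbb R$ and satisfy
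$$\|f\|:=\sup_{t\in\mathbb R}|f(t)|/\langle t\rangle<\infty .$$
The Nyquist interval has length one. This class contains the bounded signals of [1]. It also contains almost every path of a stationary process with finite power and spectrum in $[-\pi,\pi]$ [13], [14]. The Phragmén–Lindelöf principle, applied to $f(z)/(z\pm\mathrm i)$ in the two half-planes, and Cauchy's estimates give
$$|f(z)|\le C\|f\|\langle z\rangle e^{\pi|\operatorname{Im}z|},\qquad |f'(t)|+|f''(t)|\le C\|f\|\langle t\rangle .\tag{1}$$

The quantizer has a fixed set $\Theta$ of $L\ge1$ thresholds. Let $N\ge1$, $0<\sigma\le1$ and $t_n=n/N$. For a signal $f\in\mathcal B$, its output is equivalent to the bits
$$X_{n,\theta}=\mathbb 1\big(f(t_n)+\sigma W_n\ge\theta\big),\qquad n\in\mathbb Z,\ \theta\in\Theta,$$
where the $W_n$ are independent standard Gaussians. Their joint law is $P_f$, with expectation $\mathbb E_f$. The mean of $X_{n,\theta}$ is
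$$p_{n,\theta}(f)=\Phi\big((f(t_n)-\theta)/\sigma\big).$$
The one-bit quantizer of [1] has $\Theta=\{0\}$. Estimators know $N$, $\sigma$ and $\Theta$.

**Definition II.1.** A stationary ergodic process $g$ with paths in $\mathcal B$ is *admissible* if, for some $b<\infty$,
$$\mathbb P\big(\operatorname{dist}(g(0),\Theta)\le s\big)\le bs\quad\text{for all }s>0.\tag{2}$$
Its *crossings* form the set $Z(g)=\{t:g(t)\in\Theta\}$. Its *crossing rate* is $d=\mathbb E\,\#(Z(g)\cap[0,1))$.

By (1) and Jensen's formula, the crossings of each threshold have density at most one. The ergodic theorem therefore gives $d\le L$.

The worst case over all bounded signals includes signals that never approach a threshold, and it says little about typical paths. The distortion is therefore localized. For a path $g$ and $\rho>0$, define
$$D_\rho(g)=\inf_{\widehat G}\ \sup_{f\in\mathcal B,\ \|f-g\|_\infty\le\rho}\mathbb E_f\big|\widehat G(0)-f(0)\big|^2 .$$
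The infimum includes estimators designed with knowledge of $g$ and $\rho$. The instant $t=0$ is chosen only for convenience.

For integers $k\ge1$, put
$$r_k=\min\Big\{1,\ \sigma^{2-2k}\Big(\frac{\sigma}{N}+\frac1{N^2}\Big)\Big\}.$$
Treating $N\sigma\ge1$ and $N\sigma<1$ separately shows that
$$\min\{1,\sigma^{3-2k}/N\}\le r_k\le2\min\{1,\sigma^{3-2k}/N\}\qquad(k\ge2).\tag{3}$$
Thus $r_k$ has the order stated in Sec. I for every $k$.

## III. Background

A family of disjoint bounded intervals $I$ is *short* if $\sum_I|I|^2/(1+\operatorname{dist}(0,I)^2)<\infty$. A discrete set $\Lambda\subset\mathbb R$ is *$d$-regular* if, for each $\epsilon>0$, every family of disjoint intervals satisfying
$$\big|\#(\Lambda\cap I)-d|I|\big|\ge\epsilon|I|\tag{4}$$
is short. Two known results will be used.

* **(B1)** [11] If $\Lambda$ is $d$-regular and $a>\pi d$, then some nonzero $u\in PW_a$ vanishes on $\Lambda$.
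* **(B2)** [12, Theorem B] If $\Lambda$ is $d$-regular, its gaps are bounded away from zero, and $0<a<\pi d$, then there is a nonzero summable sequence $(\mu_\lambda)_{\lambda\in\Lambda}$ with $\sum_\lambda\mu_\lambda e^{\mathrm is\lambda}=0$ for $|s|\le a$.

The next lemma makes these results applicable to crossings. No novelty is claimed for it.

**Lemma III.1.** *A stationary ergodic simple point process $\Lambda$ of finite intensity $d$ is almost surely $d$-regular.*

*Proof.* Fix a rational $\epsilon>0$, and call $I$ bad if (4) holds. Let $M(x)$ be the supremum of the lengths of bad intervals containing $x$, or zero if there are none. The counting function of $\Lambda$ is $dx+o(|x|)$ almost surely. Hence $M$ is locally bounded and $M(x)=o(|x|)$. By stationarity,
$$\mathbb E\int\frac{M(x)\mathbb 1(M(x)\le|x|)}{1+x^2}\,\mathrm dx=\mathbb E\Big[M(0)\int_{|x|\ge M(0)}\frac{\mathrm dx}{1+x^2}\Big]\le2 .$$
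So $\int M(x)(1+x^2)^{-1}\mathrm dx<\infty$ almost surely. Every bad interval has $|I|\le C\langle\operatorname{dist}(0,I)\rangle$, with a random $C$. It follows that
$$\frac{|I|^2}{1+\operatorname{dist}(0,I)^2}\le C\int_I\frac{M(x)}{1+x^2}\,\mathrm dx .$$
Summing over a disjoint family completes the proof. ∎

Call $g\in\mathcal B$ *$A$-tame*, where $A\ge1$, if
$$\|g\|\le A\quad\text{and}\quad\operatorname{dist}(g(t),\Theta)+|g'(t)|\ge A^{-1}\langle t\rangle^{-6}\ \text{ for all }t.$$
The following is a quantitative form of Bulinskaya's argument on the absence of tangencies (see [15]).

**Lemma III.2.** *Almost every path of an admissible process is $A$-tame for some $A$.*

*Proof.* Suppose that $\|g\|\le A$, and that $\operatorname{dist}(g(t),\Theta)+|g'(t)|\le s\le1$ at some $t\in[n,n+1]$. By (1) and Taylor's theorem, $\operatorname{dist}(g,\Theta)\le CA\langle n\rangle s$ on $[t-\sqrt s,t+\sqrt s]$. By (2), the subset of $[n-1,n+2]$ on which this inequality holds has expected length at most $3bCA\langle n\rangle s$. Markov's inequality bounds the probability of the supposed event by $CbA\langle n\rangle\sqrt s$.

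Take $s=\gamma\langle n\rangle^{-6}$. The probabilities sum over $n$ to at most $CbA\sqrt\gamma$. Let $\gamma\to0$ and then $A\to\infty$. ∎

Let $\mathrm{TV}$ denote total variation distance, and let $\mathcal H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. Recall from [16] that $\mathcal H^2$ is subadditive over products and that $\mathrm{TV}^2\le\mathcal H^2\le2\,\mathrm{TV}$. Write $\mathcal H^2(x,x')$ for this quantity between single quantized samples with signal values $x$ and $x'$.

**Lemma III.3.** *For all real $x,y$,*
$$\mathcal H^2(x,x+y)\le\frac{Cy^2}{\sigma^2}\int_0^1e^{-\operatorname{dist}(x+sy,\Theta)/\sigma}\,\mathrm ds,\tag{5}$$
$$\int_{\mathbb R}\mathcal H^2(x,x+y)\,\mathrm dx\le C\min\{y^2/\sigma,|y|\}.\tag{6}$$

*Proof.* Let $E_i$ be the event that $x+\sigma W$ falls in the $i$-th quantizer cell, and let $q_i(x)$ be its probability. Then $q_i'=\sigma^{-1}\mathbb E[W;E_i]$, so $(q_i')^2/q_i\le\sigma^{-2}\mathbb E[W^2;E_i]$. The Fisher information $\mathcal I(x)=\sum_i(q_i')^2/q_i$ is thus at most $\sigma^{-2}$.

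Suppose that $v=\operatorname{dist}(x,\Theta)/\sigma\ge1$. Cells not containing $x$ require $|W|\ge v$. The cell containing $x$ has $q_i\ge1/2$ and $q_i'=-\sigma^{-1}\mathbb E[W;E_i^c]$. Hence $\mathcal I(x)\le3\sigma^{-2}\mathbb E[W^2;|W|\ge v]$. In all cases $\mathcal I(x)\le C\sigma^{-2}e^{-v}$. The Cauchy–Schwarz inequality gives $\mathcal H^2(x,x+y)\le\frac{y^2}4\int_0^1\mathcal I(x+sy)\,\mathrm ds$, which proves (5).

Integrating (5) gives the first bound in (6). For the second, the total variation distance is at most
$$\sum_\theta\big|\Phi((x+y-\theta)/\sigma)-\Phi((x-\theta)/\sigma)\big|,$$
whose integral over $x$ is $L|y|$. ∎

## IV. Estimation of bandlimited signals without dither

### A. An estimator that adapts to the crossing rate

The estimator matches counts of bits over intervals of all sizes, in the spirit of multiscale statistics [17]. For $j\ge0$ and $i\in\mathbb Z$, give the interval $J=[i2^{-j},(i+5)2^{-j}]$ the weight $w_J=2^{-j}\langle i\rangle^{-2}$. These weights are summable. Define
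$$V_{J,\theta}(f)=\sum_{t_n\in J}p_{n,\theta}(f)\big(1-p_{n,\theta}(f)\big),\qquad S_{J,\theta}(f)=\max_{I\subset J}\frac{\big|\sum_{t_n\in I}(X_{n,\theta}-p_{n,\theta}(f))\big|}{\sqrt{1+V_{J,\theta}(f)}},$$
where $I$ ranges over intervals. Let $\widehat G_*$ minimize
$$\Psi(f)=1+\|f\|+\sum_{\theta}\sum_Jw_JS_{J,\theta}(f)\qquad\text{over }f\in\mathcal B .$$
Under locally uniform convergence, $\Psi$ is lower semicontinuous, and its sublevel sets are compact by (1). A minimizer therefore exists, and it can be chosen measurably [18]. Neither $d$ nor the law of the signal enters this definition.

The analysis uses the following bound for bunches of $k$ samples.

**Lemma IV.1 (Bunched samples).** *Let $0<\delta\le1$. Let $\Lambda$ be $d'$-regular with $d'>1/k$, and let its gaps exceed $6\delta$. For each $\lambda\in\Lambda$, choose $k$ points $\xi_{\lambda,j}\in[\lambda-\delta,\lambda+\delta]$ at mutual distances at least $\ell>0$. Then every $h\in\mathcal B$ satisfies*
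$$|h(0)|\le C\ell^{1-k}\sup_{\lambda,j}\langle\lambda\rangle^{-6}|h(\xi_{\lambda,j})|,$$
*where $C$ depends only on $\Lambda$, $\delta$ and $k$.*

*Proof.* See Appendix A. ∎

**Proposition IV.1 (Achievability).** *Let $g$ be admissible with $kd>1$. There is $\rho_0>0$ such that, for almost every path and all $N,\sigma$,*
$$\sup_{f\in\mathcal B,\ \|f-g\|_\infty\le\rho_0}\mathbb E_f\big|\widehat G_*(0)-f(0)\big|^2\le C(g)\,r_k .$$

*Proof.* See Appendix B. ∎

### B. Lower bounds for every estimator

In this subsection, let $g$ be admissible with $(k-1)d<1$. Choose $a>\pi d$ and $\nu>0$ such that
$$\pi':=(k-1)a+13k\nu<\pi,\qquad\text{and put}\quad m(t)=\Big(\frac{\sin\nu t}{\nu t}\Big)^{13k}.$$
By Lemma III.1 and (B1), almost surely some nonzero function in $PW_a$ vanishes on $Z(g)$. Also $0\notin Z(g)$ almost surely. Divide out any zero at the origin, normalize, and take the real part on $\mathbb R$. This gives a real function
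$$u\in PW_a,\qquad u(0)=1,\qquad u=0\ \text{ on }Z(g).\tag{7}$$

The perturbation $h=u^{k-1}m$ belongs to $\mathcal B$, equals one at the origin, and vanishes to order at least $k-1$ at every crossing. The next lemma shows that it is hard to detect. A truncated version is included for the Gaussian case.

**Lemma IV.2 (A nearly invisible perturbation).** *Let $k\ge2$ and $1\le R\le\infty$, and let the path $g$ be $A$-tame. If $R<\infty$, assume $\operatorname{dist}(\{\pm R\},Z(g))\ge1/A$. Let $u\in PW_a$ be real, with $\|u\|_2\le A$, and let it vanish on $Z(g)\cap(-R,R)$. Put $h=u^{k-1}m$. There is $C=C(A,a,\nu,k,\Theta)$ such that, for $0\le\epsilon\le1/C$:*

1. $|\epsilon h(t)|\le\frac12\operatorname{dist}(g(t),\Theta)$ *for* $|t|\le R$;
2. $\mathcal H^2(P_g,P_{g+\epsilon h})\le C\epsilon^2\big(1/r_k+N/(\sigma^2R)\big)$;
3. $\sum_{z\in Z(g)}|h'(z)/g'(z)|\le C$.

*Proof.* See Appendix C. ∎

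For $k=1$, averaging replaces this lemma. Let $G$ be a random signal such that each $G(t)$ has a density bounded by $b'$. Since $|m|\le1$ and $\sum_n|m(t_n)|\le CN$, inequality (6) gives
$$\mathbb E\,\mathcal H^2(P_G,P_{G+\epsilon m})\le Cb'N\min\{\epsilon^2/\sigma,\epsilon\}\le2Cb'c_0\tag{8}$$
whenever $0\le\epsilon\le c_0\sqrt{r_1}$ and $c_0\le1$. The last step uses the first entry of the minimum if $N\sigma\ge1$, and the second otherwise.

**Proposition IV.2 (Local minimax lower bound).** *Let $g$ be admissible with $(k-1)d<1$. For almost every path and every $\rho>0$, there is $c(g,\rho)>0$ such that $D_\rho(g)\ge c(g,\rho)\,r_k$ for all $N,\sigma$.*

*Proof.* Put $\epsilon=c_0\sqrt{r_k}$, with $c_0$ small. For $k\ge2$, apply Lemmas III.2 and IV.2, with $R=\infty$ and $u$ from (7). The signals $g$ and $g+\epsilon h$ lie within $\rho$ of $g$, and their laws have $\mathrm{TV}\le1/2$.

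For $k=1$, fix the path and apply (8) to $G=g+U$, with $U$ uniform on $[-\rho/2,\rho/2]$. For some value of $U$, the signals $G$ and $G+\epsilon m$ have the same two properties.

In both cases the two signals differ by $\epsilon$ at the origin. By Le Cam's two-point argument [16], every estimator errs by at least $\epsilon/2$ with probability at least $1/4$ under one of them. Hence $D_\rho(g)\ge\epsilon^2/16$. ∎

This bound leaves open whether an estimator that knows the law of the process could do better on typical paths. For the following Gaussian signals, it cannot.

**Condition (G).** The process $g$ is centered, stationary and Gaussian. Its spectral density is supported on $[-\pi,\pi]$, and is positive and infinitely differentiable on $(-\pi,\pi)$.

Such a process is ergodic, since its spectral measure has no atoms. It is therefore admissible.

**Proposition IV.3 (Lower bound with a known spectrum).** *Assume (G) and $(k-1)d<1$. For each $\gamma>0$, there is $c>0$ such that, for all $N,\sigma$ and every estimator,*
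$$\mathbb P\big(|\widehat G(0)-g(0)|^2\ge c\,r_k\big)\ge1-\gamma .$$
*The probability is over the signal and the independent noise.*

*Proof.* See Appendix D. ∎

The three propositions, with Markov's inequality for the last assertion, give the main result.

**Theorem IV.1 (Crossing staircase principle).** *Let $g$ be admissible with crossing rate $d>0$. Assume that $1/d$ is not an integer, and let $k=\lceil1/d\rceil$.*

*(i) There is $\rho_0>0$ such that, for almost every path and every $0<\rho\le\rho_0$,*
$$c(g,\rho)\,r_k\le D_\rho(g)\le C(g)\,r_k\qquad\text{for all }N\ge1,\ 0<\sigma\le1 .$$
*The upper bound is attained by $\widehat G_*$.*

*(ii) Under (G), for each $\gamma>0$ there are $c,C>0$ such that the following holds for all $N\ge1$ and $0<\sigma\le1$. Every estimator of $g(0)$ has squared error at least $c\,r_k$ with probability at least $1-\gamma$. The estimator $\widehat G_*(0)$ has squared error at most $C\,r_k$ with probability at least $1-\gamma$.*

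### C. Remarks on the results

*1) Comparison with precision indifference.* A one-bit quantizer has $d\le1$. Whenever $d<1$, Proposition IV.2 gives $D_\rho(g)\ge c\min\{1,1/(\sigma N)\}$. The dithered bound of [1] stays $O(1/N)$ as the ambient noise tends to zero, so no undithered estimator can reproduce it uniformly in $\sigma$. On step $k\ge2$, vanishing distortion requires $N\sigma^{2k-3}\to\infty$. For large $N$, the distortion exceeds the unquantized rate $\sigma^2/N$ by a factor of order $\sigma^{1-2k}$.

Every step $k\ge2$ occurs among the bounded signals of [1]. Take $\Theta=\{0\}$ and $g(t)=\frac12\sin(\pi dt+U)$, with a uniform phase $U$ and $1/k<d<1/(k-1)$. This process is admissible with crossing rate $d$. For $\rho\le1/2$, all signals in its neighborhood are bounded by one.

*2) Gaussian signals.* For unit variance and root-mean-square angular frequency $\omega_0$, Rice's formula [15] gives
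$$d=\frac{\omega_0}{\pi}\sum_{\theta\in\Theta}e^{-\theta^2/2}.$$
Theorem IV.1(ii) then gives the following orders, where the spectra are listed up to normalization.

| Spectrum on $[-\pi,\pi]$ | Thresholds | $d$ | Typical squared error, large $N$ |
|---|---|---|---|
| flat | $\pm0.5$ | 1.02 | $\sigma/N$ |
| flat | $\pm0.6$ | 0.96 | $1/(\sigma N)$ |
| flat | $0$ | 0.58 | $1/(\sigma N)$ |
| $1-\omega^2/\pi^2$ | $0$ | 0.45 | $1/(\sigma^3N)$ |
| $(1-\omega^2/\pi^2)^4$ | $0$ | 0.30 | $1/(\sigma^5N)$ |

*3) Scope.* If $1/d$ is an integer $j$, the propositions only place $D_\rho(g)$ between constant multiples of $r_j$ and $r_{j+1}$, for small $\rho$. The upper bound concerns a fixed instant, whereas [1] takes a supremum over time. Its constant $C(g)$ is not claimed to be integrable over paths. The estimator $\widehat G_*$ is not claimed to be computationally efficient.

## V. Conclusions and future work

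Undithered quantization of noisy samples was studied for admissible stationary bandlimited signals. For positive crossing rates whose reciprocal is not an integer, the local distortion was determined up to constants, jointly in the noise level and the oversampling ratio. The quantizer and the law of the signal affect its order only through the integer $\lceil1/d\rceil$.

The behavior at integer values of $1/d$ remains open. The growth of the constants near those values, and a practical algorithm with the same guarantee, are also of interest.

## References

[1] A. Kumar and V. M. Prabhakaran, "Estimation of bandlimited signals in additive Gaussian noise: a 'precision indifference' principle," arXiv:1211.6598, 2012.

[2] E. Masry, "The reconstruction of analog signals from the sign of their noisy samples," *IEEE Trans. Inf. Theory*, vol. 27, pp. 735–745, 1981.

[3] Z. Cvetković, I. Daubechies, and B. Logan, "Single-bit oversampled A/D conversion with exponential accuracy in the bit rate," *IEEE Trans. Inf. Theory*, vol. 53, pp. 3979–3989, 2007.

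[4] A. Kumar, P. Ishwar, and K. Ramchandran, "High-resolution distributed sampling of bandlimited fields with low-precision sensors," *IEEE Trans. Inf. Theory*, vol. 57, pp. 476–492, 2011.

[5] M. Schlüter, M. Dörpinghaus, and G. P. Fettweis, "Bounds on phase and frequency estimation from 1-bit quantized signals with phase dithering," in *Proc. IEEE ICC*, 2019.

[6] F. Kuchelmeister and S. van de Geer, "Finite sample rates for logistic regression with small noise or few samples," arXiv:2305.15991.

[7] D. Hsu and A. Mazumdar, "On the sample complexity of parameter estimation in logistic regression with normal design," in *Proc. COLT*, 2024.

[8] H. Chardon, M. Lerasle, and J. Mourtada, "Finite-sample performance of the maximum likelihood estimator in logistic regression," arXiv:2411.02137.

[9] B. Adcock, M. Gataric, and A. C. Hansen, "Density theorems for nonuniform sampling of bandlimited functions using derivatives or bunched measurements," arXiv:1411.0300.

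[10] K. Gröchenig, J. L. Romero, and J. Stöckler, "Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames," arXiv:1712.07899.

[11] A. Beurling and P. Malliavin, "On the closure of characters and the zeros of entire functions," *Acta Math.*, vol. 118, pp. 79–93, 1967.

[12] M. Mitkovski and A. Poltoratski, "Pólya sequences, Toeplitz kernels and gap theorems," *Adv. Math.*, vol. 224, 2010; arXiv:0903.4499.

[13] M. Zakai, "Band-limited functions and the sampling theorem," *Inf. Control*, vol. 8, pp. 143–158, 1965.

[14] S. Cambanis and E. Masry, "Zakai's class of bandlimited functions and processes: Its characterization and properties," *SIAM J. Appl. Math.*, vol. 30, pp. 10–21, 1976.

[15] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

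[17] L. Dümbgen and V. G. Spokoiny, "Multiscale testing of qualitative hypotheses," *Ann. Statist.*, vol. 29, pp. 124–152, 2001.

[18] L. D. Brown and R. Purves, "Measurable selections of extrema," *Ann. Statist.*, vol. 1, pp. 902–912, 1973.

## Appendix

### A. Recovery from bunched samples

Lemma IV.1 is proved by a residue formula. Remove from $\Lambda$ the finitely many points with $|\lambda|\le3$. This preserves regularity. Put $y=\operatorname{Im}z$ and
$$\Omega=\{z\in\mathbb C:\operatorname{dist}(z,\Lambda)\ge2\delta\}.$$

Choose $\alpha$ with $\pi/k<\alpha<\pi d'$, and take $(\mu_\lambda)$ from (B2) with $a=\alpha$. Let $K(z)=\sum_\lambda\mu_\lambda/(z-\lambda)$, which is not identically zero. For $|s|\le\alpha$,
$$\sum_\lambda\mu_\lambda\frac{e^{\mathrm is(\lambda-z)}-1}{\lambda-z}=\mathrm i\int_0^se^{-\mathrm ivz}\sum_\lambda\mu_\lambda e^{\mathrm iv\lambda}\,\mathrm dv=0 .$$
Hence $K(z)=e^{-\mathrm isz}\sum_\lambda\mu_\lambda e^{\mathrm is\lambda}/(z-\lambda)$. Taking $s=-\alpha\operatorname{sgn}y$ gives $|K(z)|\le Ce^{-\alpha|y|}$ on $\Omega$. Divide $K$ by the leading term of its Taylor series at zero. The resulting function $K_0$ obeys a bound of the same form, and $K_0(0)=1$.

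Next, the poles are moved to the sampling points. Define
$$Q(z)=\prod_{\lambda}\prod_{j=1}^k\frac{1-z/\lambda}{1-z/\xi_{\lambda,j}}=\prod_\lambda\prod_{j=1}^k\Big(1+\frac{z(\lambda-\xi_{\lambda,j})}{\lambda(\xi_{\lambda,j}-z)}\Big).$$
The product converges to a meromorphic function, since $\sum\lambda^{-2}<\infty$. On $\Omega$ one has $|\xi_{\lambda,j}-z|\ge|\lambda-z|/2$. Since $\Lambda$ is separated,
$$\log|Q(z)|\le2k\delta\Big[\sum_{|\lambda|\le2|z|}\Big(\frac1{|\lambda|}+\frac1{|\lambda-z|}\Big)+\sum_{|\lambda|>2|z|}\frac{2|z|}{\lambda^2}\Big]\le B\log(2+|z|)$$
on $\Omega$, for an integer $B=B(k,\delta)$. Put $\beta=(k\alpha-\pi)/(B+8)$ and
$$E(z)=K_0(z)^k\,Q(z)\Big(\frac{\sin\beta z}{\beta z}\Big)^{B+8}.$$
Then $E(0)=1$. The poles of $E$ are simple and lie among the $\xi_{\lambda,j}$. Moreover,
$$|E(z)|\le C\langle z\rangle^{-8}e^{-\pi|y|}\quad\text{on }\Omega,\tag{9}$$
uniformly in the choice of sampling points.

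The function $E(z)\prod_j(z-\xi_{\lambda,j})$ is holomorphic on the disk $|z-\lambda|\le2\delta$, whose boundary lies in $\Omega$. By the maximum principle, it is at most $C\langle\lambda\rangle^{-8}$ in modulus there. Consequently,
$$|\operatorname{Res}_{\xi_{\lambda,j}}E|\le C\ell^{1-k}\langle\lambda\rangle^{-8}.$$

Integrate $h(z)E(z)/z$ over expanding rectangles whose vertical sides bisect gaps of $\Lambda$. These contours lie in $\Omega$. By (1) and (9), the integrals tend to zero. Thus
$$h(0)=-\sum_{\lambda,j}\frac{h(\xi_{\lambda,j})}{\xi_{\lambda,j}}\operatorname{Res}_{\xi_{\lambda,j}}E .$$
Since $|\xi_{\lambda,j}|\ge2$ and $\sum_\lambda\langle\lambda\rangle^{-2}<\infty$, the lemma follows. ∎

### B. Mean-squared error of the estimator

The proof of Proposition IV.1 has five steps.

*Step 1: selecting crossings.* Let $\delta=2^{-j}$ with $j\ge0$. Call a crossing $\lambda$ *clean* if $[\lambda-6\delta,\lambda+6\delta]$ contains no other crossing and $\delta\le|g'|\le1/\delta$ throughout that interval. By Lemma III.2, the set of clean crossings increases to $Z(g)$ as $\delta\to0$. Fix $\delta$ so that this set $\Lambda$ has intensity $d'>1/k$. It is stationary and ergodic. By Lemma III.1, it almost surely satisfies the hypotheses of Lemma IV.1.

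Fix such a path $g$, and put $\rho_0=\delta^2/8$. Let the true signal be $f\in\mathcal B$ with $\|f-g\|_\infty\le\rho_0$. Bernstein's inequality gives $\|f'-g'\|_\infty\le\pi\rho_0\le\delta/2$. For $\lambda\in\Lambda$, it follows that
$$\delta/2\le|f'|\le2/\delta\quad\text{on }[\lambda-6\delta,\lambda+6\delta].\tag{10}$$
Let $\theta=g(\lambda)$. The values $g(\lambda\pm\delta/8)-\theta$ have opposite signs and modulus at least $\rho_0$. So $f(\lambda')=\theta$ at some $\lambda'$ with $|\lambda'-\lambda|\le\delta/8$.

*Step 2: the size of the noise.* Put $T=\Psi(f)$. A sum over a subinterval of $J$ is a difference of two partial sums. Doob's and Rosenthal's inequalities therefore give
$$\mathbb E_fS_{J,\theta}(f)^6\le C\frac{V^3+V}{(1+V)^3}\le C,\qquad V=V_{J,\theta}(f).$$
By Minkowski's inequality and $\|f\|\le\|g\|+1$,
$$\mathbb E_fT^6\le C(g).\tag{11}$$

Let $h=\widehat G_*-f$. Since $\Psi(\widehat G_*)\le T$, one has $\|h\|\le2T$. Fix $\lambda\in\Lambda$, and choose $J=[i\delta,(i+5)\delta]$ such that
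$$[\lambda-2\delta,\lambda+2\delta]\subset J\subset[\lambda-3\delta,\lambda+3\delta].$$
Its weight is at least $c\langle\lambda\rangle^{-2}$. Put $H=C_1T\langle\lambda\rangle^2$. By (1), a sufficiently large $C_1=C_1(\delta)\ge1$ ensures that
$$S_{J,\theta}(f)\le H,\qquad S_{J,\theta}(\widehat G_*)\le H,$$
and that $|h|\le\delta H$, $|h'|\le H$ and $|f'|\le H/2$ on $J$.

*Step 3: the expected counts are close.* Drop the index $\theta$, and define
$$\Delta=\max_{I\subset J}\Big|\sum_{t_n\in I}\big(p_n(\widehat G_*)-p_n(f)\big)\Big| .$$
The point $\lambda'$ splits $J$ into an interval $J_-$ where $f<\theta$ and an interval $J_+$ where $f\ge\theta$. By (10),
$$\sum_{t_n\in J_-}p_n(f)+\sum_{t_n\in J_+}\big(1-p_n(f)\big)\le\sum_n\Phi\Big(-\frac{\delta|t_n-\lambda'|}{2\sigma}\Big)\le M,$$
where $M=C(1+N\sigma)\ge1$. Replacing $f$ by $\widehat G_*$ in the summands changes the left side by at most $2\Delta$. Hence $V_J(f)\le M$ and $V_J(\widehat G_*)\le M+2\Delta$. The triangle inequality now gives
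$$\Delta\le2H\sqrt{1+M+2\Delta}.$$
If $\Delta\le M$, this implies $\Delta\le4H\sqrt M$. Otherwise it implies $\Delta\le16H^2$. In both cases,
$$\Delta+1\le CH^2\sqrt{1+N\sigma}.\tag{12}$$

*Step 4: the error is small at $k$ points.* Put $\ell=\delta\sigma/(4k)$ and
$$I_j=[\lambda'+(2j-2)\ell,\ \lambda'+(2j-1)\ell],\qquad1\le j\le k.$$
These intervals lie in $[\lambda-\delta,\lambda+\delta]$ and are at least $\ell$ apart. By (10), $|f-\theta|\le\sigma$ on them.

Let $\eta=\min_{I_j}|h|$, attained at $\xi_{\lambda,j}$. If $\eta>0$, then $h$ has constant sign on $I_j$. Assume that it is positive, since the other case is symmetric. Extend $I_j$ by $s=\eta/(2H)\le\delta/2$ in the direction in which $f$ decreases. The extended interval lies in $J$, and on it
$$h\ge\eta/2,\qquad x:=f-\theta\in[-\sigma-\eta/4,\ \sigma].$$
So $[x,x+h]$ contains $[x',x'+\eta/4]$, where $x'=\max\{x,-\sigma\}\in[-\sigma,\sigma]$. Every sample in the extended interval therefore satisfies
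$$p_n(\widehat G_*)-p_n(f)\ge\kappa\min\{1,\eta/\sigma\},\qquad\kappa=\Phi'(5/4)/4 .$$
There are at least $N(\ell+s)-1$ such samples. Thus
$$\Delta+1\ge\kappa N(\ell+s)\min\{1,\eta/\sigma\}\ge\kappa N\eta\min\Big\{\frac{\delta}{4k},\frac1{2H}\Big\}\ge\frac{cN\eta}{H}.$$
Together with (12), this gives the following bound, which is trivial when $\eta=0$:
$$|h(\xi_{\lambda,j})|\le CT^3\langle\lambda\rangle^6\sqrt{\sigma/N+1/N^2}.$$

*Step 5: interpolation.* Lemma IV.1 yields
$$|h(0)|\le CT^3\sigma^{1-k}\sqrt{\sigma/N+1/N^2}.$$
Also $|h(0)|\le2T$. Hence $h(0)^2\le CT^6r_k$, and (11) completes the proof. ∎

### C. The perturbation is nearly invisible

Lemma IV.2 is proved here. Put $Z=Z(g)$ and $\chi(t)=\min\{1,\operatorname{dist}(t,Z)\}$. Two consequences of tameness are needed:
$$\operatorname{dist}(g(t),\Theta)\ge c\langle t\rangle^{-13}\chi(t),\qquad\#(Z\cap[n,n+1])\le C\langle n\rangle^7.\tag{13}$$

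To verify them, let $\beta=A^{-1}\langle t\rangle^{-6}$. By (1), there is $\tau=c\langle t\rangle^{-7}\le1$ such that $|g'-g'(t)|\le\beta/4$ on $[t-\tau,t+\tau]$. If $\operatorname{dist}(g(t),\Theta)\ge\beta\tau/4$, the first bound holds. Otherwise, tameness gives $|g'|\ge\beta/2$ on this interval. A crossing then lies within $2\operatorname{dist}(g(t),\Theta)/\beta$ of $t$, and the first bound holds again. When $t$ is itself a crossing, $g$ is strictly monotone on the interval, which therefore contains at most $L$ crossings. This proves the second bound.

Since $\|u\|_2\le A$, both $u$ and $u'$ are bounded by $C$. Hence $|h(t)|+|h'(t)|\le C\langle t\rangle^{-13k}$. Assertion 3 follows from this, from $|g'(z)|\ge A^{-1}\langle z\rangle^{-6}$, and from (13).

For $|t|\le R$, either the crossing nearest to $t$ lies in $(-R,R)$, or $\chi(t)\ge1/A$. In both cases $|u(t)|\le C\chi(t)$. Therefore
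$$|h(t)|\le C\chi(t)^{k-1}\langle t\rangle^{-13k}\qquad(|t|\le R).\tag{14}$$
Since $k\ge2$, assertion 1 follows from (13) and (14).

For assertion 2, put $x_n=\chi(t_n)/(\sigma\langle t_n\rangle^{13})$. By (5), assertion 1, (13) and (14), a sample with $|t_n|\le R$ contributes to $\mathcal H^2$ at most
$$C\epsilon^2\sigma^{2k-4}\langle t_n\rangle^{-26}x_n^{2k-2}e^{-2cx_n}\le C\epsilon^2\sigma^{2k-4}\langle t_n\rangle^{-26}e^{-cx_n}.$$
The sum of $\langle t_n\rangle^{-26}e^{-cx_n}$ is split into two parts.

* For samples with $\chi(t_n)=1$, use $e^{-cx_n}\le C/x_n$. Their total is at most $C\sigma\sum_n\langle t_n\rangle^{-13}\le CN\sigma$.
* Assign each remaining sample to its nearest crossing $z$. A geometric series bounds the total for $z$ by $C\langle z\rangle^{-26}(1+N\sigma\langle z\rangle^{13})$. By (13), the sum over $z$ is at most $C(1+N\sigma)$.

The samples in $[-R,R]$ thus contribute at most
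$$C\epsilon^2\sigma^{2k-4}(1+N\sigma)\le C\epsilon^2(1+N\sigma^{2k-3})\le C\epsilon^2/r_k,$$
where (3) was used. By (5), the other samples contribute at most
$$C\epsilon^2\sigma^{-2}\sum_{|t_n|>R}h(t_n)^2\le C\epsilon^2N/(\sigma^2R).$$
This proves assertion 2. ∎

### D. The lower bound for Gaussian signals

Proposition IV.3 is proved here. The perturbation depends on the path, so the Cameron–Martin formula does not apply to it directly. The law of the path will first be decomposed according to its crossings, which the perturbation leaves unchanged.

Fix $0<\gamma<1/4$, and let $q=\lceil1/\gamma\rceil$. Put $\epsilon=c_0\sqrt{r_k}$, where $c_0>0$ will not depend on $N$ or $\sigma$. A set of paths $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\gamma$ will be constructed, together with a measurable map $g\mapsto h_g$ satisfying $h_g(0)=1$. The signals $g_j=g+j\epsilon h_g$, for $1\le j\le q$, will satisfy
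$$\mathrm{TV}(P_g,P_{g_j})\le\gamma\quad\text{for }g\in\mathcal G,\tag{15}$$
$$\mathbb EF(g)\ge(1-\gamma)\,\mathbb E\big[\mathbb 1_{\mathcal G}(g)F(g_j)\big]\quad\text{for every measurable }F\ge0.\tag{16}$$

*Step 1: shifts by a fixed function.* Let $h$ be real, with spectrum in $[-\pi',\pi']$, $h(0)=1$ and $|h(t)|\le C\langle t\rangle^{-13}$. By (G), some real even Schwartz function has a Fourier transform equal to the reciprocal of the spectral density on $[-\pi',\pi']$. Let $v$ be its convolution with $h$, so that $|v(t)|\le C\langle t\rangle^{-3}$.

The Gaussian variable $Y=\int gv$ satisfies $\mathbb E[Yg(t)]=h(t)$. Its variance is $s^2=\int hv\le C$, and $|Y|\le C\|g\|$. It is independent of $g^\perp=g-Yh/s^2$. Adding $\epsilon' h$ to $g$ shifts $Y$ by $\epsilon' s^2$ and leaves $g^\perp$ unchanged. This gives the Cameron–Martin formula
$$\mathbb EF(g)=\mathbb E\big[F(g+\epsilon'h)\,e^{-\epsilon'Y-\epsilon'^2s^2/2}\big].\tag{17}$$
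If $h$ vanishes at $z_1,\ldots,z_n$, then $g(z_i)=g^\perp(z_i)$. In that case (17) also holds conditionally on these values.

*Step 2: the case $k=1$.* Take $h_g=m$. Let $\mathcal G$ consist of the paths that have $\|g\|\le A$ and satisfy the inequality in (15) for all $j\le q$. By (8) and Markov's inequality, $\mathbb P(\mathcal G)\ge1-\gamma$ if $A$ is large and $c_0$ is small. After decreasing $c_0$ further, (17) gives (16).

*Step 3: conditioning on the crossings for $k\ge2$.* Put $R=N/\sigma^2$. Let $\zeta(g)=(z_i,\theta_i)_{i\le n}$ list the crossings $z_1<\cdots<z_n$ in $(-R,R)$, together with their thresholds. For a fixed list $\zeta$, let $p(\zeta)$ be the density of $(g(z_i))_i$ at $(\theta_i)_i$. This Gaussian vector is nondegenerate by (G). Let $\mathbb E_\zeta$ denote expectation given $g(z_i)=\theta_i$ for all $i$.

There are almost surely no tangencies, by Lemma III.2. For fixed $n$ and thresholds, the weighted Kac–Rice formula [15, Theorem 6.4] therefore gives
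$$\mathbb E\sum_{\mathbf z:\ g(z_i)=\theta_i\ \forall i}G(\mathbf z,g)=\int p(\zeta)\,\mathbb E_\zeta\Big[G(\mathbf z,g)\prod_i|g'(z_i)|\Big]\mathrm d\mathbf z,$$
where $\mathbf z$ ranges over increasing $n$-tuples in $(-R,R)$. The formula is stated there for bounded continuous $G$ and compact sets of $\mathbf z$. Both sides are integrals of $G$ against measures that are finite over such sets, so it extends to all measurable $G\ge0$.

Take $G=F(g)\mathbb 1(\zeta(g)=\zeta)$, and sum over $n$ and the thresholds. This gives
$$\mathbb EF(g)=\sum_{n\ge0}\ \sum_{\theta_1,\ldots,\theta_n}\int p(\zeta)\,\mathbb E_\zeta\Big[F(g)\,\mathbb 1(\zeta(g)=\zeta)\prod_i|g'(z_i)|\Big]\mathrm d\mathbf z.\tag{18}$$
The term $n=0$ is $\mathbb E[F(g);\ \zeta(g)\text{ is empty}]$.

*Step 4: moving the path without moving its crossings.* Lists with some $z_i=0$ form a null set and are ignored. For any other list, let $u_\zeta$ be the function of least norm in $PW_a$ with $u_\zeta(0)=1$ and $u_\zeta(z_i)=0$ for all $i$. It exists because distinct point evaluations on $PW_a$ are linearly independent. It is real and depends continuously on $\mathbf z$. Put $h_\zeta=u_\zeta^{k-1}m$ and $h_g=h_{\zeta(g)}$.

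Let $\mathcal G$ consist of the $A$-tame paths with
$$\|u_{\zeta(g)}\|_2\le A,\qquad\operatorname{dist}(\{\pm R\},Z(g))\ge1/A .$$
The norm of $u_{\zeta(g)}$ is at most that of the function in (7), for every $R$. The distance condition fails with probability at most $4d/A$. With Lemma III.2, this shows that a single $A$ gives $\mathbb P(\mathcal G)\ge1-\gamma$ for all $R\ge1$.

On $\mathcal G$, Lemma IV.2(2) gives $\mathcal H^2(P_g,P_{g_j})\le Cq^2c_0^2$. So (15) holds for small $c_0$.

For (16), fix $\zeta$ with $\|u_\zeta\|_2\le A$, and put $\epsilon'=j\epsilon$. By the conditional form of (17), the expectation inside (18) equals
$$\mathbb E_\zeta\Big[F(g+\epsilon'h_\zeta)\,\mathbb 1\big(\zeta(g+\epsilon'h_\zeta)=\zeta\big)\prod_i\big|g'(z_i)+\epsilon'h_\zeta'(z_i)\big|\,e^{-\epsilon'Y-\epsilon'^2s^2/2}\Big].$$
Restrict it to paths $g\in\mathcal G$ with $\zeta(g)=\zeta$. For these paths:

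* the indicator equals one, by Lemma IV.2(1);
* the product is at least $(1-C\epsilon')\prod_i|g'(z_i)|$, by Lemma IV.2(3);
* the exponential is at least $1-C\epsilon'$, by Step 1.

For small $c_0$, the expectation is therefore at least
$$(1-\gamma)\,\mathbb E_\zeta\Big[\mathbb 1_{\mathcal G}(g)F(g_j)\,\mathbb 1(\zeta(g)=\zeta)\prod_i|g'(z_i)|\Big].$$
If $\|u_\zeta\|_2>A$, this expression is zero, so the same lower bound holds. Integrate over $\zeta$, and apply (18) to the function $g\mapsto\mathbb 1_{\mathcal G}(g)F(g_j)$. This proves (16).

*Step 5: conclusion.* Given an estimator, let $F(f)=P_f(|\widehat G(0)-f(0)|\ge\epsilon/2)$. For a fixed $g\in\mathcal G$, the $q$ events $\{|\widehat G(0)-g_j(0)|<\epsilon/2\}$ are disjoint. Their probabilities under $P_g$ sum to at most one. By (15),
$$\frac1q\sum_{j=1}^qF(g_j)\ge1-\frac1q-\gamma\ge1-2\gamma .$$
Averaging (16) over $j$ gives
$$\mathbb P\big(|\widehat G(0)-g(0)|\ge\epsilon/2\big)=\mathbb EF(g)\ge(1-\gamma)^2(1-2\gamma)\ge1-4\gamma .$$
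Since $\epsilon^2=c_0^2r_k$ and $\gamma$ was arbitrary, Proposition IV.3 follows. ∎
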